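# Learning from Easy Examples First: A Short Proof of the Gradual Sampling Theorem with a Common Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual sampling trains a model on low-variance examples before moving to the full data distribution. Qing et al. support this strategy with excess risk bounds. Yet the known routes to these bounds solve a recursion for each training phase and then join the solutions. In this work, we show that the phases need not be separated. Once a single constant is subtracted from the excess risk, every step of either phase is a contraction in expectation. Multiplying the contraction factors gives the bounds for both random and gradual sampling.

The learning-rate conditions printed in the original theorem disagree with its proof, and the literal statement is false. We amend these conditions and prove the same bounds under the same five assumptions, for a wider range of learning rates than the original proof allows. A one-dimensional example shows why the amendments are needed. It also proves that gradual sampling can outperform random sampling.

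## 1. Introduction

The order in which examples are presented can affect how well a model learns [2]. Qing et al. [9] use this effect in HiCo, their framework for learning from untrimmed videos. Their main theorem (Theorem 1 in [9], formalized there as Theorem 2) compares two forms of stochastic gradient descent (SGD). Random Sampling (RS) always uses unbiased gradients of large variance. Gradual Sampling (GS) begins with biased gradients of small variance and switches later.

The proof in [9] derives a descent inequality for each kind of gradient, solves the two recursions, and substitutes one solution into the other. It then treats zero and nonzero bias as separate cases. The analysis of biased SGD by Ajalloeian and Stich [1] offers a shorter route, but it must still be applied one phase at a time.

In this paper, we measure the risk from a **common baseline**, a level above the optimum that absorbs the bias and noise of the entire run. The recursion then has no additive term, and the argument takes the form of Polyak's proof for deterministic gradient descent [8]. Its core is one three-line calculation, Eq. (A6), followed by one product. The only outside fact used is the quadratic upper bound for smooth functions.

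## 2. Related Works

**Gradient methods under the PL condition.** Polyak [8] proved linear convergence of gradient descent under what is now called the Polyak–Łojasiewicz (PL) condition. Karimi et al. [5] applied the condition to SGD, and recently gave a direct treatment of unbiased gradients with bounded variance [6, Appendix C]. Subtracting the fixed point of a recursion is also a familiar device. Bottou et al. [3, Theorem 4.6] use it for SGD with a constant learning rate.

**SGD with biased gradients.** The closest work is [1], whose Lemma 2 and Theorem 6 give the simplest earlier route that we know. They treat one gradient oracle with one constant learning rate. More general oracles are studied in [4]. The completion of the square in our calculation appears in both [1] and [9], and we do not claim it as new. Our change is to use one baseline for all oracles and learning rates in a run.

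**Two-stage training.** Xu et al. analyze a biased stage followed by an unbiased one for label smoothing [11] and data augmentation [10]. The schedule in our Theorem 2 (2b), with rate $1/L$ followed by a rate of order $\log(n)/n$, follows the pattern of [10].

## 3. Common Baseline Analysis

### 3.1. Random and Gradual Sampling

The risk is $\mathcal L=(1-p)\mathcal F_s+p\mathcal F_l$, where $\mathcal F_s$ and $\mathcal F_l$ are the risks on easy and hard examples. It is $L$-smooth and satisfies the PL condition with constant $\mu$. There are two kinds of SGD step.

- An *easy step* has learning rate $\eta_1$. Its gradient has bias at most $p\hat\Delta$ and variance at most $\sigma^2$.
- A *mixed step* has learning rate $\eta$. Its gradient is unbiased, with variance at most $\frac h2\|\nabla\mathcal L\|^2+\sigma^2$, where $h$ may be very large.

Let $n$ and $m$ be the easy and hard sample sizes. Both strategies take $N=n+m$ steps. RS takes only mixed steps, while GS takes easy steps first. We write $e_t$ for the expected excess risk after $t$ steps.

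**Theorem 1 (Informal).** *Under the assumptions of [9] and with suitable learning rates, (1) RS satisfies*

$$e_N\le \exp(-\eta\mu N)\,e_0+\frac{\eta L\sigma^2}{2\mu},$$

*which is $O(e_0)$ when the last term is; and (2) GS satisfies*

$$e_N\le O\big(\log(n)/n+p^2\hat\Delta^2\big).$$

*Moreover, there are problems on which RS retains half of $e_0$ at every learning rate, while GS reaches $O(\log(n)/n)$.*

Appendix A gives the formal version and its proof. The last sentence is proved in Appendix B.

### 3.2. Comparison with Earlier Proofs

A step with bias at most $b$ and learning rate $\gamma$ has an error level $(b^2+\gamma L\sigma^2)/(2\mu)$. Our baseline $R$ is the largest such level in the run. We show directly that every step satisfies

$$e_{t+1}-R\le(1-\mu\gamma)(e_t-R).$$

Since $R$ stays fixed when GS switches phases, the switch needs no argument. Table 1 lists the work saved. Compared with [1], the saving lies in passing from one step to the whole run, as the one-step algebra is shared.

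| | Proof in [9] | Route through [1] | This paper |
|---|---|---|---|
| One-step calculations | two | one | one |
| Geometric series to sum | yes | yes | no |
| Phase bounds to compose | yes | yes | no |
| Cases $\hat\Delta=0$ and $\hat\Delta\ne0$ | yes | no | no |

*Table 1. Work needed for the RS bound and for the GS bound with a tuned first phase, which is the version argued in [9].*

### 3.3. Comparison with the Printed Statement

The formal statement in [9] needs attention in three places. Appendix B gives a counterexample for each.

**(i) The range of $\eta$.** The statement allows $\eta\le1/[L(1+hp)]$, while its proof uses $\eta\le1/[L(1+h)]$. We allow $\eta\le1/[L(1+h/2)]$. This contains the range of the original proof, and it contains the printed range when $p\ge1/2$. For every $0<p<1/2$, the printed claim fails once $h$ is large.

**(ii) The noise term.** To reach its $O(\cdot)$ bounds, [9] discards $\eta L\sigma^2/(2\mu)$ on the grounds that $\eta$ is very small. Some such condition is necessary, and we state it explicitly.

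**(iii) The first learning rate.** The statement sets $\eta_1=1/L$, while its proof tunes $\eta_1$. We prove the claimed rate for both choices. The tuned choice gives it uniformly in $h$, which is impossible with $\eta_1=1/L$.

## 4. Discussions

**Limitations.** Like the analysis in [9], ours concerns an idealized model with a global PL condition and a fresh sample at each step. It does not verify these assumptions for video networks.

**Conclusion.** One baseline turns easy and mixed steps into contractions of the same quantity, and both excess risk bounds follow from the resulting product. The argument ignores the order of the steps. It therefore also covers any deterministic interleaving of easy and mixed steps.

## References

[1] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

[2] Y. Bengio, J. Louradour, R. Collobert, and J. Weston. Curriculum learning. In *ICML*, pages 41–48, 2009.

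[3] L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2):223–311, 2018.

[4] Y. Demidovich, G. Malinovsky, I. Sokolov, and P. Richtárik. A guide through the zoo of biased SGD. arXiv:2305.16296, 2023.

[5] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, pages 795–811, 2016.

[6] H. Karimi, J. Nutini, and M. Schmidt. The Polyak–Łojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.

[7] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[8] B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3(4):643–653, 1963.

[9] Z. Qing, S. Zhang, Z. Huang, Y. Xu, X. Wang, M. Tang, C. Gao, R. Jin, and N. Sang. Learning from untrimmed videos: Self-supervised video representation learning with hierarchical consistency. In *CVPR*, 2022. arXiv:2204.03017.

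[10] Y. Xu, A. Noy, M. Lin, Q. Qian, H. Li, and R. Jin. WeMix: How to better utilize data augmentation. arXiv:2010.01267, 2020.

[11] Y. Xu, Y. Xu, Q. Qian, H. Li, and R. Jin. Towards understanding label smoothing. arXiv:2006.11653, 2020.

# Appendix

Section A contains the assumptions, the formal theorem and its complete proof. Section B contains the examples, which the proof does not use.

## A. Theoretical Analysis of the Two Sampling Strategies

### A.1. Preliminary

Let $\mathcal D_s$ and $\mathcal D_l$ be the distributions of easy and hard examples. For a loss $\ell$, a weight $p\in[0,1]$ and $w\in\mathbb R^d$, put

$$\mathcal F_s(w)=\mathrm E_{\xi\sim\mathcal D_s}\,\ell(w;\xi),\qquad \mathcal F_l(w)=\mathrm E_{\zeta\sim\mathcal D_l}\,\ell(w;\zeta),\qquad \mathcal L=(1-p)\mathcal F_s+p\mathcal F_l .$$

Let $w_*$ minimize $\mathcal L$, and write $f=\mathcal L-\mathcal L(w_*)\ge0$. Let $\nabla g(w;\xi,\zeta)$ be a stochastic gradient of $\mathcal L$. The following five assumptions are those of [9]. They hold for all $w$, with constants $\mu,L,\sigma>0$ and $\hat\Delta,h\ge0$.

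**Assumption 1 (PL condition).** $\|\nabla f(w)\|^2\ge2\mu f(w)$.

**Assumption 2 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 3 (Gradient gap).** $\|\nabla\mathcal F_s(w)-\nabla\mathcal F_l(w)\|\le\hat\Delta$.

**Assumption 4 (Bounded variance).** $\mathrm E\,\nabla\ell(w;\xi)=\nabla\mathcal F_s(w)$ and $\mathrm E\|\nabla\ell(w;\xi)-\nabla\mathcal F_s(w)\|^2\le\sigma^2$.

**Assumption 5 (Weak growth).** $\mathrm E\,\nabla g(w;\xi,\zeta)=\nabla f(w)$ and $\mathrm E\|\nabla g(w;\xi,\zeta)-\nabla f(w)\|^2\le\frac h2\|\nabla f(w)\|^2+\sigma^2$.

Integrating the gradient along a segment and using Assumption 2 gives the standard bound [7]

$$f(w+u)\le f(w)+\langle\nabla f(w),u\rangle+\tfrac L2\|u\|^2. \tag{A1}$$

Starting from a fixed $w_0$, SGD iterates $w_{t+1}=w_t-\gamma_tG_t$. The samples at each step are independent of the past, as the proof in [9] also requires.

- An easy step has $G_t=\nabla\ell(w_t;\xi_t)$ and $\gamma_t=\eta_1$. For such a step we set $b_t=p\hat\Delta$.
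- A mixed step has $G_t=\nabla g(w_t;\xi_t,\zeta_t)$ and $\gamma_t=\eta$. For such a step we set $b_t=0$.

RS takes $N=n+m$ mixed steps. GS takes $n'$ easy steps and then $n''=N-n'$ mixed steps. Both return $w_N$. We write $e_t=\mathrm Ef(w_t)$, and $\mathrm E_t$ for expectation conditional on the samples before step $t$.

### A.2. Theoretical Analysis

**Theorem 2 (Formal version of the bounds in Theorem 1).** *Let Assumptions 1–5 hold, and let*

$$0<\eta_1\le\frac1L,\qquad 0<\eta\le\frac1{L(1+h/2)}. \tag{A2}$$

*(1) RS satisfies*

$$e_N\le\exp(-\eta\mu(n+m))\,e_0+\frac{\eta L\sigma^2}{2\mu}.$$

*In particular, $e_N=O(e_0)$ whenever $\eta L\sigma^2/\mu=O(e_0)$.*

*(2) GS satisfies*

$$e_N\le\exp\big(-\mu(\eta_1n'+\eta n'')\big)\,e_0+\frac{p^2\hat\Delta^2+\max(\eta_1,\eta)L\sigma^2}{2\mu}. \tag{A3}$$

*For $n\ge\max\{3,\mu^2e_0/(L\sigma^2)\}$, it also satisfies*

$$e_N\le C\,\frac{\sigma^2L\log n}{\mu^2n}+\frac{p^2\hat\Delta^2}{2\mu} \tag{A4}$$

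*under either of the following schedules:*

- *(2a) $n'=n$ and $\eta\le\eta_1=2\log(n)/(\mu n)$, with $C=2$;*
- *(2b) $\eta_1=1/L$, $n''\ge cn$ for a constant $c>0$, and $\eta=2\log(n)/(\mu n'')$, with $C=2+1/c$.*

Both schedules meet (A2) for all large $n$. In (2a), the condition $\eta\le\eta_1$ follows from (A2) as soon as $1+h/2\ge\mu n/(2L\log n)$. It thus holds automatically in the large-$h$ regime considered in [9].

#### A.2.1. The Common Baseline

The theorem is trivial if $f\equiv0$. Otherwise $\mu\le L$, because (A1) and Assumption 1 give $0\le f(w-\nabla f(w)/L)\le(1-\mu/L)f(w)$. Hence $1-\mu\gamma_t\ge0$ for every $t$.

At step $t$, write $a=\nabla f(w_t)$, $v=\mathrm E_tG_t$ and $\gamma=\gamma_t$. An easy step has $v-a=p(\nabla\mathcal F_s-\nabla\mathcal F_l)(w_t)$ and $\mathrm E_t\|G_t\|^2\le\|v\|^2+\sigma^2$, by Assumption 4. A mixed step has $v=a$ and $\mathrm E_t\|G_t\|^2\le(1+h/2)\|v\|^2+\sigma^2$, by Assumption 5. So by Assumption 3 and (A2), every step satisfies

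$$\|v-a\|\le b_t,\qquad \gamma L\,\mathrm E_t\|G_t\|^2\le\|v\|^2+\gamma L\sigma^2. \tag{A5}$$

For a stretch of steps $s\le t<T$, define

$$R=\max_{s\le t<T}\frac{b_t^2+\gamma_tL\sigma^2}{2\mu},\qquad \Phi=f-R .$$

By (A1) and (A5), each step in the stretch satisfies

$$\begin{aligned}
\mathrm E_t\Phi(w_{t+1})&\le\Phi(w_t)-\gamma\langle a,v\rangle+\tfrac\gamma2\big(\|v\|^2+\gamma L\sigma^2\big)\\
&=\Phi(w_t)-\tfrac\gamma2\big(\|a\|^2-\|v-a\|^2-\gamma L\sigma^2\big)\\
&\le(1-\mu\gamma)\,\Phi(w_t).
\end{aligned} \tag{A6}$$

The last line uses $\|a\|^2\ge2\mu f(w_t)$ and $\|v-a\|^2+\gamma L\sigma^2\le2\mu R$, and it holds whatever the sign of $\Phi$. Taking expectations and multiplying the nonnegative factors gives

$$e_T-R\le(e_s-R)\prod_{t=s}^{T-1}(1-\mu\gamma_t)\le e_s\exp\Big(-\mu\sum_{t=s}^{T-1}\gamma_t\Big). \tag{A7}$$

#### A.2.2. Proof of Theorem 2 (1)

*Proof.* Apply (A7) to the whole run of RS, for which $R=\eta L\sigma^2/(2\mu)$. ∎

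#### A.2.3. Proof of Theorem 2 (2)

*Proof.* Apply (A7) to the whole run of GS, for which $2\mu R\le p^2\hat\Delta^2+\max(\eta_1,\eta)L\sigma^2$. This gives (A3).

Put $Q=\sigma^2L\log(n)/(\mu^2n)$. The condition on $n$ gives $e_0/n^2\le Q$. Under schedule (2a), the right side of (A3) is at most $e_0/n^2+Q+p^2\hat\Delta^2/(2\mu)$, which gives (A4).

Under schedule (2b), start the stretch at $s=n'$ instead, and bound $e_{n'}$ by (A7) as well:

$$e_N\le\frac Qc+\frac{e_{n'}}{n^2}\le\frac Qc+\frac1{n^2}\Big(e_0+\frac{p^2\hat\Delta^2+\sigma^2}{2\mu}\Big).$$

Since $\mu\le L$, we have $\sigma^2/(2\mu n^2)\le Q$, and (A4) follows. ∎

**Remark.** The particular tunings in [9] are also instances of (A3). Let (A2) hold with $\eta\le\eta_1$.

- Take $n'=n$ and $\eta_1=\lambda/(\mu n)$, where $\lambda=\log\frac{2\mu^2ne_0}{\sigma^2L}$. Then $e_N\le\frac{\sigma^2L(1+\lambda)}{2\mu^2n}+\frac{p^2\hat\Delta^2}{2\mu}$, so the dependence on $e_0$ is logarithmic.
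- If $p\hat\Delta>0$, take $\eta_1=\min\{\frac1L,\frac{p^2\hat\Delta^2}{2\sigma^2L}\}$ and $n'\ge\frac1{\eta_1\mu}\log\frac{4\mu e_0}{p^2\hat\Delta^2}$. Then $e_N\le p^2\hat\Delta^2/\mu$.

The coefficient $h/2$ enters the proof only through (A5). If Assumption 5 is stated with $hp$ in its place, the same proof gives exactly the printed range $\eta\le1/[L(1+hp)]$.

## B. Additional Results on a Quadratic Example

Fix $p\in(0,1]$ and $h,\sigma>0$, and let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent uniform signs. In dimension one, take $\ell(w;(x,y))=xw^2/2+yw$ and

$$\xi=(1,\ \sigma\epsilon_1),\qquad \zeta=\Big(1+p^{-1}\sqrt{h/2}\,\epsilon_2,\ \ \sigma\sqrt{(2-p)/p}\,\epsilon_3\Big).$$

Then $\mathcal F_s=\mathcal F_l=\mathcal L=w^2/2$. For $g=(1-p)\ell(\cdot;\xi)+p\,\ell(\cdot;\zeta)$, the gradient

$$\nabla g=w+\sqrt{h/2}\,\epsilon_2w+\sigma\big((1-p)\epsilon_1+\sqrt{p(2-p)}\,\epsilon_3\big)$$

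has mean $w$ and variance $hw^2/2+\sigma^2$. So Assumptions 1–5 hold with $\mu=L=1$ and $\hat\Delta=0$. A mixed step obeys the exact recursion

$$e_{t+1}=\rho\,e_t+\frac{\eta^2\sigma^2}2,\qquad \rho=(1-\eta)^2+\frac{h\eta^2}2\ \ge\ 1-\frac2{h+2}, \tag{A8}$$

where the inequality comes from minimizing over $\eta$. By Bernoulli's inequality, if $h\ge4N$, then any $N$ or fewer mixed steps retain at least half of the expected excess risk.

### B.1. Ablation of the Conditions

**The range of $\eta$.** Let $h(1-2p)\ge1$, and take the printed rate $\eta=1/(1+hp)$. Then

$$\rho=1-\eta+\eta^2h\big(\tfrac12-p\big)\ge1-\eta+\tfrac12\eta^2>\exp(-\eta).$$

RS has $e_N\ge\rho^Ne_0$, which exceeds the printed bound $\exp(-\eta N)e_0+\eta\sigma^2/2$ when $e_0$ is large. For instance, $h=100$ and $p=0.01$ give $\rho=12.75$, and the expected risk diverges.

**The noise term.** By (A8), every run that ends with a mixed step has $e_N\ge\eta^2\sigma^2/2$. Taking $w_0=0$ refutes an unconditional bound $O(e_0)$ for RS. Fixing $\eta$ and letting $n\to\infty$ refutes an unconditional bound $O(\log(n)/n)$ for GS.

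**The first learning rate.** An easy step with $\eta_1=1/L=1$ lands at $-\sigma\epsilon_1$, so $e_{n'}=\sigma^2/2$ for any $n'\ge1$. If $h\ge4N$, then $e_N\ge\sigma^2/4$ for every $\eta$. Hence the choice $\eta_1=1/L$ cannot give (A4) uniformly in $h$.

### B.2. Comparison of GS and RS

Two upper bounds alone do not show that one strategy is better, so we add a lower bound. Let $n\ge3$ and $h\ge4N$. By (A8), RS has $e_N\ge e_0/2$ at every learning rate.

For GS, take $n'=n$, $\eta_1=2\log(n)/n\le1$, and any $0<\eta\le1/(1+h/2)$. Then $\eta\le\eta_1$, and (A3) gives

$$e_N\le\frac{\sigma^2\log n}{n}+\frac{e_0}{n^2}.$$

This proves the last sentence of Theorem 1. ∎
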